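# The Price of Delayed Entry in Disease Phenotyping

Claude

*Autonomous unpublished manuscript*

## Abstract

Disease subtypes are commonly learned from patients who enter the data at unknown stages of their illness. Polynomial subtypes are known to be identifiable from such records when there is no noise. We ask how many patients the unknown entry times cost when there is noise. Allowing each subtype its own unknown entry distribution, we show that the cohort must grow as $\sigma^{2k^*}$ with the noise level $\sigma$, and we give a formula for $k^*$ from classical invariant theory. For generic parameters the formula is always within two of the truth, and it is exact once the number of subtypes is large. The price can have either sign. With many subtypes, delayed entry raises the exponent by an unbounded factor. With no more subtypes than biomarkers, a misaligned cohort needs order $\sigma^4$ patients, while a perfectly aligned cohort needs order $\sigma^6$.

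## 1 Introduction

Patients who share a diagnosis often follow different courses, and clustering their biomarker records is a standard way to look for subtypes. A record, however, begins when a patient reaches care, which may be long after the disease began. Two records can therefore differ because of subtype or because of *delayed entry*.

Chen, Krishnan and Sontag [8] introduced SubLign to separate these two sources of variation. They proved that polynomial trajectories and delays are identifiable from noiseless records. They named two limitations: the proof does not extend to noise, and SubLign takes entry time to be independent of subtype.

We remove both restrictions and ask a question that arises when planning a study. *Compared with an aligned cohort, how many patients does delayed entry cost?* One might expect misalignment only to hurt, since it adds an unknown distribution for every subtype. But patients who enter at different times also reveal different parts of a trajectory, and either effect can dominate.

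Consider $K$ subtypes and $D$ biomarkers of degree $P$, so that a trajectory has $n=D(P+1)$ coefficients. Our contributions are as follows.

1. We determine the noise exponent of the sample complexity to within two for all $K,P,D$, and exactly for all large $K$. For one linear biomarker we determine it exactly for every $K$.
2. We show that, with many subtypes, delayed entry costs one dimension. The exponent grows as $K^{1/(n-1)}$, against $K^{1/n}$ for aligned data.
3. We show that delayed entry helps when $2\le K\le D$:
   - A closed-form estimator needs order $\sigma^4$ patients if the subtypes have different entry-time variances.
   - Every estimator needs order $\sigma^6$ patients if entry is independent of subtype, even if there is no delay at all.

## 2 Related Work

Subtypes and stages are learned jointly in [8, 17]. Jawad and Ravindra [13] give detection and assignment thresholds for two branches with known progression times. Their lower bounds also cover unknown timing that carries no information about the branch.

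In multi-reference alignment and orbit recovery, high-noise sample complexity is governed by the number of moments that determine the signal [4, 5]. See [3] for general latent-variable models and [16] for Gaussian mixtures. We borrow this principle, and our contribution is to compute the number. Abbe et al. [1] showed that non-uniform cyclic shifts of one signal improve on uniform shifts, from $\sigma^6$ to $\sigma^4$. That is the closest precedent for Theorem 2, where shifts improve on having no shifts. For aligned data, the number of moments follows from the Alexander–Hirschowitz theorem [2].

Lo and Khoo [14] recover a class of noisy curves from third moments. González-Sanz et al. [12] estimate general algebraic sets at the parametric rate, using moments up to twice the degree of the defining equations. In our model with many subtypes, that is asymptotically at least twice the optimal order.

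Our proofs use colliding points, as in interpolation theory [7, 11, 15], tangency arguments for uniqueness [9, 10], and the simultaneous diagonalization of second-order source separation [6].

## 3 A Noisy Model of Delayed Entry

**Generative model.** Let $V\cong\mathbb R^n$ be the space of polynomial maps $\mathbb R\to\mathbb R^D$ of degree at most $P$, where $P\ge1$. Write $T_tp=p(\cdot+t)$. Independently for patients $i=1,\dots,N$,
$$s_i\sim\pi,\qquad \delta_i\mid s_i\sim\mu_{s_i},\qquad y_{i,m}\sim\mathcal N\big(p_{s_i}(x_{i,m}+\delta_i),\,\sigma^2I_D\big).$$
The trajectories $p_s$, weights $\pi_s$ and entry laws $\mu_s$ are unknown, while $K$ and $\sigma$ are known. This is the identifiability model of [8] with the identity link and added noise. It also covers a known invertible link applied after the noise.

**Assumption 1.** Every biomarker is measured at $M\ge P+1$ fixed visit times. The times may differ between patients, and their degree-$P$ Vandermonde matrices have singular values bounded above and away from zero.

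**Assumption 2.** The first biomarker has degree exactly $P$ in each subtype, and the delays lie in a fixed compact interval.

A patient's least-squares polynomial is a sufficient statistic. It has the form
$$Y_i=X_i+\sigma\xi_i,\qquad X_i=T_{\delta_i}p_{s_i},$$
where $\xi_i$ is Gaussian with known covariance bounded above and below. By adding independent noise, this experiment can be placed between two isotropic ones. We therefore take $\xi_i\sim\mathcal N(0,I_n)$, which changes only constants.

**Parameterization.** The time origin of each subtype is a convention. Let $\alpha$ and $\beta$ be the coefficients of $t^P$ and $t^{P-1}$ in the first biomarker. Each $p_s$ has a unique translate $\theta_s$ in
$$\Theta=\{p:\alpha\ne0,\ \beta=0\},\qquad d:=\dim\Theta=n-1.$$
We measure delays from this origin. A *cohort* is a pair $(\theta,\nu)$ with $\theta=(\theta_1,\dots,\theta_K)$ and $\nu_s=\pi_s\mu_s$. A statement holds for *generic* cohorts if it holds outside the zero set of a nonzero polynomial in $\theta$ and finitely many moments of the $\nu_s$.

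**Risk.** Let $\mathcal R_\rho(N,\sigma)$ be the minimax mean squared error for $\theta$ over all cohorts within distance $\rho$ of a given one. Distance is Euclidean for $\theta$ and total variation for $\nu$.

## 4 Sample Complexity under a Noisy Model

Give the $P+1$ coefficients of each biomarker the weights $P,P-2,\dots,-P$, and collect all $n$ weights in a vector $\lambda$. Let $w_k(j)$ count the monomials of degree at most $k$ and total weight $j$. Define
$$A_{k,i}=w_k(i)+w_k(i+1),\qquad k_0=\min\Big\{k:\ \sum_{i\ge0}(A_{k,i}-K)_+\ge Kd\Big\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, there is an integer $k^*=k^*(K,P,D)$ such that, for a generic cohort and all small $\rho>0$,*
$$\mathcal R_\rho(N,\sigma)\asymp\min\{1,\ \sigma^{2k^*}/N\}\qquad(N\ge1,\ \sigma\ge1),$$
*with constants independent of $N$ and $\sigma$. Moreover:*

*(a) For all $K,P,D$, we have $k_0\le k^*\le k_0+2$.*

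*(b) For fixed $P,D$, we have $k^*=k_0$ for all sufficiently large $K$. If $P=D=1$, then for every $K$,*
$$k^*=k_0=K+\big\lceil(\sqrt{8K+1}-3)/2\big\rceil .$$

*(c) As $K\to\infty$, we have $k^*\sim(K/c)^{1/(n-1)}$, where*
$$c=\frac2{|\lambda|}\,\mathrm{vol}_{n-1}\Big\{x\in\mathbb R_+^n:\ \sum_j x_j\le1,\ \langle\lambda,x\rangle=0\Big\}.$$

*(d) For a generic cohort, the moments of $X$ up to order $k_0+2d(P+1)$ determine $\theta$ among all cohorts, up to relabeling.*

**Proof sketch:** The full proof is in Appendices A–D. Each subtype traces a curve $\{T_t\theta_s\}$ in $V$. Changes in the entry laws can absorb any small change in the moments, except along polynomials that vanish on all $K$ curves. The sum defining $k_0$ counts those polynomials, and $Kd$ counts the unknowns. The main work is to show that these equations are independent. We sort them by their degree in $t$, assign each subtype to one degree, and let groups of subtypes collide to use up the remainders.

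**Remarks:**

*On the aligned benchmark.* Suppose all subtypes share a known entry law $\mu$, for instance no delay. The map $G\mapsto\int G\circ T_t\,d\mu(t)$ is unipotent on polynomials of degree at most $k$. So the moments of $X$ are equivalent to those of $K$ weighted points in $\mathbb R^n$. The argument of Appendix A shows that order $k$ locally determines these points exactly when values and gradients at $K$ generic points are independent on polynomials of degree at most $k$.

By [2], for $k\ge5$ this holds if and only if $K(n+1)\le\binom{n+k}{n}$. For $n=2$ the same criterion holds for all $k$, except at $(k,K)=(2,2)$ and $(4,5)$. The aligned exponent is thus asymptotic to $((n+1)!\,K)^{1/n}$. For one linear biomarker, the exponents compare as follows.

| $K$ | 1 | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| Aligned | 1 | 3 | 3 | 4 | 5 | 7 | 23 |
| Delayed entry | 1 | 3 | 4 | 6 | 7 | 13 | 113 |

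*On counting parameters.* Simply comparing the number of moments with the number of unknowns gives the wrong answer, because the trajectories can be determined before the moments of the entry laws are. For $P=D=1$ that count gives $2K-1$. This is also the order needed if one removes the shift by keeping only each patient's slope. The optimal order is about half as large.

## 5 When Delayed Entry Helps

In this section we time each trajectory from its mean entry, so that $\mathbb E[\delta\mid s]=0$. Put $v_s=\operatorname{Var}(\delta\mid s)$. For a single patient, write $X$ in the coordinates $X_j=p_s^{(P-j)}(\delta)\in\mathbb R^D$, for $0\le j\le P$. Let $C_j$ be the $D\times K$ matrix with columns $p_s^{(P-j)}(0)$, and let $S_{jl}=\mathbb E X_jX_l^\top$.

> **Algorithm 1: Subtypes from two moments**
>
> **Input:** Unbiased estimates of the first two moments of $X$.
>
> **Step 1: Separate the subtypes.**
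> 1. Factor $S_{00}\approx WW^\top$ using its top $K$ eigenpairs.
> 2. Diagonalize $W^+\big(S_{11}-S_{10}(WW^\top)^+S_{01}\big)W^{+\top}=O\,\mathrm{diag}(v)\,O^\top$ with $O$ orthogonal.
> 3. Choose the column signs of $O$ so that $\sqrt\pi:=O^\top W^+\mathbb EX_0$ is positive.
> 4. Set $\Pi=\mathrm{diag}(\pi)$, $C_0=WO\Pi^{-1/2}$ and $U_0=C_0^+X_0$.
>
> **Step 2: Recover the trajectories.** For $j=1,\dots,P$:
> 1. Set $Z_j=X_j-\sum_{0<l<j}C_{j-l}U_l$.
> 2. Set $u_j=0$ if $j=1$, and $u_j=\mathbb E[U_1\odot U_{j-1}]/j$ otherwise.
> 3. Set $C_j=\big(\mathbb E[Z_jU_0^\top]-C_0\,\mathrm{diag}(u_j)\big)\Pi^{-1}$ and $U_j=C_0^+(Z_j-C_jU_0)$.

Here $+$ denotes the pseudoinverse and $\odot$ the entrywise product. Each $U_j$ and $Z_j$ is a linear function of $X$, so only two moments are used.

**Theorem 2.** *Let $2\le K\le D$, $\sigma\ge1$ and $\eta>0$. Suppose that coefficients and delays are bounded by $1/\eta$, and that the weights and the singular values of $C_0$ are at least $\eta$.*

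*(a) If the variances $v_s$ differ pairwise by at least $\eta$, then Algorithm 1, with its output clipped to the allowed range, has mean squared error at most $C\sigma^4/N$ up to relabeling. The constant is uniform over all such cohorts. Consequently $k^*=2$.*

*(b) If instead all subtypes share one entry law, even a known one, then the minimax error over any neighborhood of the trajectories and weights is at least $c'\min\{1,\sigma^6/N\}$, for some $c'>0$.*

**Proof sketch:** With a common entry law, two subtypes can slide along a line while preserving two moments. Distinct entry variances remove this ambiguity, because they appear as distinct eigenvalues. Appendix E has the details.

## 6 Discussion

Dependence between entry time and subtype is usually viewed as a threat to subtyping. Our results show that it is also a source of information. With few subtypes it lowers the exponent below that of aligned data. With many subtypes, the unknown entry laws absorb enough information to raise it.

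Several questions remain. For intermediate $K$ we have not closed the gap of two in Theorem 1(a), and we know no case where $k^*\ne k_0$. The exact exponent is local and generic, and our global uniqueness result uses a further number of moments depending on $P$ and $D$. We have not tracked how the constants depend on $K$, and we give an efficient algorithm only for $K\le D$. Noise added after a nonlinear link needs a different analysis.

## References

1. E. Abbe, T. Bendory, W. Leeb, J. Pereira, N. Sharon, A. Singer. Multireference alignment is easier with an aperiodic translation distribution. arXiv:1710.02793.
2. J. Alexander, A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.*, 1995.
3. A. Balanov, T. Bendory, D. Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.
4. A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, A. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 2023.
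5. A. Bandeira, P. Rigollet, J. Weed. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.
6. A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso, E. Moulines. A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.*, 1997.
7. C. de Boor, A. Ron. On multivariate polynomial interpolation. *Constr. Approx.*, 1990.
8. I. Chen, R. Krishnan, D. Sontag. Clustering interval-censored time-series for disease phenotyping. arXiv:2102.07005.
9. L. Chiantini, C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.*, 2002.
10. L. Chiantini, G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.*, 2012.
11. L. Évain. Computing limit linear series with infinitesimal methods. *Ann. Inst. Fourier*, 2007.
12. A. González-Sanz, G. Mordant, Á. Samperio, B. Sen. Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.
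13. T. Jawad, V. Ravindra. When is branching structure learnable? arXiv:2612.47037.
14. P. Lo, Y. Khoo. Method of moments for estimation of noisy curves. arXiv:2410.23220.
15. A. Massarenti, R. Rischter. Non-secant defectivity via osculating projections. arXiv:1610.09332.
16. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
17. A. Young et al. Uncovering the heterogeneity and temporal complexity of neurodegenerative diseases with Subtype and Stage Inference. *Nat. Commun.*, 2018.

# Appendix

- Section A reduces the risk to the rank of a linear map.
- Section B counts the available equations and proves Theorem 1(a) and (c).
- Section C proves the exact formula, Theorem 1(b).
- Section D proves global uniqueness, Theorem 1(d).
- Section E proves Theorem 2.

## A From Risk to Rank

Let $\mathcal P_k$ be the polynomials on $V$ of degree at most $k$. For $G\in\mathcal P_k$ and $z\in\Theta$, put $\hat G(z,t)=G(T_tz)$. This has degree at most $kP$ in $t$. We write $\nabla$ for the gradient in $z$, and $\Gamma_s=\{T_t\theta_s:t\in\mathbb R\}$.

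Let $L_s$ be integration against $\nu_s$, acting on polynomials in $t$ of degree at most $kP$. The moments of $X$ are given by
$$\Phi_k(\theta,L)(G)=\sum_sL_s\hat G(\theta_s,\cdot).$$
We let the $L_s$ range over all linear functionals. This does not affect generic statements: moment vectors of positive measures contain an open set, and our conditions are unchanged by a common rescaling of $L$.

Let $I_k\subset\mathcal P_k$ consist of the polynomials vanishing on every $\Gamma_s$. Define
$$B_s(G)=L_s\nabla\hat G(\theta_s,\cdot)\in\mathbb R^d,\qquad B=(B_1,\dots,B_K).$$
A variation $(\dot\theta,\dot L)$ changes $\Phi_k(G)$ by
$$\sum_sB_s(G)\cdot\dot\theta_s+\sum_s\dot L_s\hat G(\theta_s,\cdot).$$
The second sum ranges over exactly the functionals that vanish on $I_k$. Hence
$$(\operatorname{im}d\Phi_k)^\perp=I_k\cap\ker B,\qquad \operatorname{rank}d\Phi_k=\operatorname{codim}I_k+\dim B(I_k).\tag{1}$$
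Also, every vector in $\ker d\Phi_k$ has $\dot\theta=0$ if and only if $B(I_k)=\mathbb R^{Kd}$.

Both $\operatorname{rank}d\Phi_k$ and $\operatorname{codim}I_k$ take their maximal values generically, so $\dim B(I_k)$ is generically constant. Say that order $k$ *suffices* if this dimension is $Kd$. Every larger order then suffices too. Define $k^*$ as the least sufficient order. Section B shows that it is finite.

**Upper bound on the risk.** By the constant rank theorem, near a generic point we have $\theta=\Psi\circ\Phi_{k^*}$ for a smooth map $\Psi$. Extend $\Psi$ to a bounded Lipschitz map. Hermite polynomials of the $Y_i$ give unbiased estimates of the moments up to order $k^*$, with variance $O(\sigma^{2k^*}/N)$. Applying $\Psi$ to these estimates proves the bound.

**Lower bound on the risk.** Put $k=k^*-1$. The fiber of $\Phi_k$ through a generic point contains a smooth path $(\theta(u),L(u))$ with $\theta'(0)\ne0$.

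Generically, the Gram matrix of $1,t,\dots,t^{kP}$ in $L^2(\nu_s)$ is invertible. So $L_s(u)$ is realized by a measure $(1+h_{s,u})\nu_s$, where $h_{s,u}$ is a polynomial with coefficients $O(u)$. For small $u$ these measures are positive. Their total mass is one, since $1\in\mathcal P_k$.

Translate $V$ so that $X$ has mean zero at $u=0$. Let $m_\gamma(u)$ be the moments of $X$ and $f_u$ the density of $Y$. The moments of order below $k^*$ are constant. By bounded support, the others satisfy $|m_\gamma(u)-m_\gamma(0)|\le C^{|\gamma|}|u|$.

Jensen's inequality shows that $f_0$ is at least $e^{-\mathbb E|X|^2/2\sigma^2}$ times the $\mathcal N(0,\sigma^2I)$ density. Expanding in Hermite polynomials, as in [5, 16], gives
$$\chi^2(f_u\|f_0)\le C\sum_{|\gamma|\ge k^*}\frac{(m_\gamma(u)-m_\gamma(0))^2}{\gamma!\,\sigma^{2|\gamma|}}\le C'u^2\sigma^{-2k^*}.\tag{2}$$
Le Cam's two-point bound, with $u$ a small multiple of $\min\{1,\sigma^{k^*}/\sqrt N\}$, completes the proof. ∎

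## B Counting Equations

### B.1 Shift invariants

Let $\Delta G=\frac d{dt}G\circ T_t|_{t=0}$, so that $\hat G(z,t)=\sum_it^i\Delta^iG(z)/i!$. The elements of $\ker\Delta$ are the shift invariants, classically called semi-invariants of binary forms. They are determined by their restrictions to $\Theta$, and we regard them as functions there. Define
$$\mathcal A_{k,i}=\ker\Delta\cap\Delta^i\mathcal P_k,\qquad a_k=\dim\mathcal A_{k,0}.$$
We call $i$ the *level*. These spaces decrease with $i$ and vanish for $i>kP$. Since $\Delta$ is a derivation, $\mathcal A_{k,i}\,\mathcal A_{l,0}\subset\mathcal A_{k+l,i}$.

**Lemma 1.**

1. $\dim\mathcal A_{k,i}=A_{k,i}$.
2. $A_{k,i}\ge a_{k-i}$, and $A_{k,i}-A_{k-l,i}\le a_k-a_{k-l}$.
3. If $f$ is a polynomial of degree at most $r$ on $\Theta$, then $\alpha^{Pr}f\in\mathcal A_{(P+1)r,0}$.
4. $a_k\sim ck^d$.

*Proof.* (1) This is the Cayley–Sylvester count. On linear forms, $\Delta$ has $D$ Jordan blocks of size $P+1$. It is therefore the raising operator of an $\mathfrak{sl}_2$ action with weights $\lambda$, which extends to $\mathcal P_k$. The dimension of $\mathcal A_{k,i}$ is the number of irreducible summands with highest weight at least $i$. Each such summand has exactly one weight in $\{i,i+1\}$, and the others have none.

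(2) Since $\Delta\beta=P\alpha$ and $\Delta\alpha=0$, we have $\alpha^i\in\mathcal A_{i,i}$. Multiplying by it gives the first inequality. The second holds because $\mathcal A_{k,i}$ is a graded subspace of $\mathcal A_{k,0}$.

(3) The translate of $p$ in $\Theta$ is $T_{-\beta/(P\alpha)}p$. Each of its coefficients, multiplied by $\alpha^P$, is an invariant polynomial of degree at most $P+1$. Take products of these and of $\alpha$.

(4) Let $g$ be the greatest common divisor of the weights, so $g=1$ for odd $P$ and $g=2$ for even $P$. The integer points of $\lambda^\perp$ form a lattice of covolume $|\lambda|/g$. Counting lattice points in slices of the dilated simplex gives $w_k(0)\sim gck^d/2$. The same holds for $w_k(1)$ when $g=1$, while $w_k(1)=0$ when $g=2$. ∎

**Lemma 2.** *We have $\dim I_k\ge\sum_i(A_{k,i}-K)_+$ for every $\theta$, with equality for generic $\theta$.*

*Proof.* Let $\mathcal F_j=\mathcal P_k\cap\ker\Delta^j$. These are the $G$ for which $\hat G$ has degree less than $j$ in $t$. The map $\Delta^i$ identifies $\mathcal F_{i+1}/\mathcal F_i$ with $\mathcal A_{k,i}$.

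Vanishing on the $K$ curves imposes at most $Kj$ conditions on $\mathcal F_j$. Taking $j$ to be the number of levels with $A_{k,i}>K$ proves the inequality.

Conversely, $\Delta^i$ maps $I_k\cap\mathcal F_{i+1}$ into the elements of $\mathcal A_{k,i}$ that vanish at $\theta_1,\dots,\theta_K$. For generic points, these form a space of dimension $(A_{k,i}-K)_+$. Summing over $i$ gives equality. ∎

### B.2 Proof of Theorem 1(a)

A sufficient order has $\dim I_k\ge Kd$, so $k^*\ge k_0$ by Lemma 2. Now put $k=k_0$. We show that $B(I_{k+2})$ contains $\mathbb R^d\times0\times\dots\times0$ for almost every $(\theta,L)$. By symmetry among the subtypes, order $k+2$ then suffices.

**Step 1: Remove the other subtypes.** Take any $\theta_2,\dots,\theta_K$ and any functionals $\Lambda_2,\dots,\Lambda_K$ on polynomials in $t$ of degree at most $kP$. By Lemma 2, the elements of $\mathcal P_k$ vanishing on $\Gamma_2,\dots,\Gamma_K$ form a space of dimension at least $Kd>(K-1)d$. So some nonzero $Q\in\mathcal P_k$ satisfies
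$$Q|_{\Gamma_s}=0,\qquad\Lambda_s\nabla\hat Q(\theta_s,\cdot)=0\qquad(s\ge2).\tag{3}$$
This $Q$ does not vanish identically on $\Gamma_1$ for almost every $\theta_1$. By Fubini's theorem, for almost every $\theta$ and almost every $\Lambda$, (3) has a solution with $Q|_{\Gamma_1}\ne0$. Fix such a $\theta$ with distinct entries.

**Step 2: Cut out the first subtype.** The derivatives $\theta_1',\dots,\theta_1^{(P)}$ are linearly independent. In suitable affine coordinates $u$ on $V$, the curve $\Gamma_1$ is therefore $(t,t^2,\dots,t^P,0,\dots,0)$. It is the zero set of the $d$ polynomials
$$u_{j+1}-u_1u_j\quad(1\le j<P),\qquad u_j\quad(P<j\le n),$$
whose differentials are independent everywhere. Let $F_1,\dots,F_d$ be a generic basis of their span. The curves are disjoint, so no $F_j$ vanishes identically on any $\Gamma_s$ with $s\ge2$. Since $(z,t)\mapsto T_tz$ is a local diffeomorphism, the vectors $\nabla\hat F_j(\theta_1,t)$ form a basis of $\mathbb R^d$ for every $t$.

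**Step 3: Multiply.** For each $j$ and each $s\ge2$, the linear map sending $L_s$ to the functional $\Lambda_s(q)=L_s\big(\hat F_j(\theta_s,\cdot)\,q\big)$ is onto. Indeed, it is the transpose of multiplication by a nonzero polynomial. So for almost every $L_2,\dots,L_K$, Step 1 supplies, for every $j$, a solution $Q_j$ of the corresponding system (3) with $Q_j|_{\Gamma_1}\neq0$.

Then $F_jQ_j\in I_{k+2}$ and $B_s(F_jQ_j)=0$ for $s\ge2$, while
$$B_1(F_jQ_j)=L_1\big(\hat Q_j\nabla\hat F_j\big)(\theta_1,\cdot).$$
These vectors form a basis when $L_1$ is evaluation at a time where no $\hat Q_j(\theta_1,\cdot)$ vanishes. Hence they form a basis for almost every $L_1$. ∎

### B.3 Proof of Theorem 1(c)

Put $\kappa=(K/c)^{1/d}$. Since $a_{k_0}>K$, Lemma 1 gives $k_0\ge(1-o(1))\kappa$.

Fix $\varepsilon>0$ and take $k=\lceil(1+2\varepsilon)\kappa\rceil$. For large $K$ and all $i\le\varepsilon\kappa$,
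$$A_{k,i}\ge a_{k-i}\ge(1+\varepsilon/2)K.$$
The sum defining $k_0$ is then at least $\varepsilon^2\kappa K/2$, which eventually exceeds $Kd$. Thus $k_0\sim\kappa$, and (a) gives the claim. ∎

## C The Exact Exponent

Put $k=k_0$. Let $J$ be least with $\sum_{i<J}(A_{k,i}-K)_+\ge Kd$. Set $b_i=A_{k,i}-K$ for $i<J-1$, and choose $b_{J-1}$ so that $\sum_{i<J}b_i=Kd$. Then
$$b_0\ge\dots\ge b_{J-1}>0,\qquad K+b_i\le A_{k,i}.$$

**Step 1: Separate the levels.** It is enough to find points $\theta_s$ and numbers $\ell_{s,i}$ for which the $K(J+d)$ functionals
$$g_i(\theta_s)\quad(i<J),\qquad\sum_{i<J}\ell_{s,i}\,\partial_jg_i(\theta_s)\quad(1\le j\le d)\tag{4}$$
are independent on the space of tuples $(g_i)\in\bigoplus_{i<J}\mathcal A_{k,i}$.

To see this, choose linear lifts $\tilde g_i\in\mathcal P_k$ with $\Delta^i\tilde g_i=i!\,g_i$. Put $G=\sum_i\tau^i\tilde g_i$ and $L_s(t^i)=\tau^{-i}\ell_{s,i}$. As $\tau\to0$,
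$$\hat G(z,t/\tau)\to\sum_ig_i(z)t^i.$$
So the rescaled coefficients of $\hat G(\theta_s,\cdot)$ and the entries of $B_s(G)$ converge to (4). They are therefore independent on $\mathcal F_J$ for small $\tau$, and hence for generic $(\theta,L)$. This says that $B(I_k\cap\mathcal F_J)=\mathbb R^{Kd}$.

Call a subtype a *singleton at level $i$* if $\ell_s$ is the $i$-th unit vector. It contributes one evaluation to every level, and $d$ *extra* functionals to level $i$.

If $P=D=1$, then $d=1$ and $\mathcal A_{k,i}=\alpha^i\,\mathbb R[\alpha]_{\le k-i}$. Take $b_i$ singletons at level $i$. Univariate Hermite interpolation gives independence for every $K$. The inequality defining $k_0$ reads $\binom{k-K+2}2\ge K$, which gives the stated formula.

From now on $d\ge2$ and $K\to\infty$. Singletons alone are not enough, because $b_i$ need not be divisible by $d$.

**Step 2: Collide $d+1$ subtypes.** Choose three distinct levels $i,i',i''$, and write $g=g_i$ and $h=g_{i'}$. A *cluster* at $z\in\Theta$ consists of subtypes at $z,z+\epsilon e_1,\dots,z+\epsilon e_d$. Choose their $\ell_s$ so that the gradient functionals in (4) are
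$$\nabla g(z)+\epsilon^{-1/2}\nabla h(z),\qquad\nabla h(z+\epsilon e_1),\qquad\nabla g_{i''}(z+\epsilon e_j)\quad(j\ge2).$$

Write $\equiv$ for equality modulo the span of the cluster's functionals. Derivatives without an argument are taken at $z$, and $O(\cdot)$ bounds the norm of a functional, with $k$ fixed. The evaluations of $g$ give
$$\partial_jg\equiv-\tfrac\epsilon2\partial_j^2g+O(\epsilon^2),\qquad\text{so}\qquad\partial_jh\equiv-\epsilon^{1/2}\partial_jg\equiv O(\epsilon^{3/2}).$$
Expanding $h(z+\epsilon e_j)-h(z)\equiv0$ and $\partial_jh(z+\epsilon e_1)\equiv0$ now gives
$$\partial_j^2h\equiv O(\epsilon^{1/2}),\qquad\partial_1\partial_jh\equiv O(\epsilon^{1/2}).$$
Finally, the trapezoid rule reads
$$h(z+\epsilon e_1)-h(z)=\tfrac\epsilon2\big(\partial_1h(z)+\partial_1h(z+\epsilon e_1)\big)+O(\epsilon^3).$$
It gives $\partial_1h\equiv O(\epsilon^2)$. Hence $\partial_1g\equiv O(\epsilon^{3/2})$, and so $\partial_1^2g\equiv O(\epsilon^{1/2})$.

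As $\epsilon\to0$, the following are therefore limits of functionals in the span:

- at level $i$, the $d+2$ functionals $g$, $\partial_jg$ and $\partial_1^2g$;
- at level $i'$, the $3d$ distinct functionals among $h$, $\partial_jh$, $\partial_j^2h$ and $\partial_1\partial_jh$.

At any other level $l$, the functionals are a fixed independent family applied to $g_l(z+\epsilon\,\cdot)$. Expand them in powers of $\epsilon$. Gaussian elimination gives a basis with independent leading terms, as in [7]. After rescaling, this basis converges to equally many independent differential functionals at $z$.

In the limit, then, each functional of a cluster involves only one level and has order at most some $r=r(d)$. The cluster contributes $d+1$ functionals to every level, together with
$$1,\qquad2d-1,\qquad d(d-1)$$
extra functionals at levels $i,i',i''$ respectively. This is again $d$ extras per subtype.

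**Step 3: Allocate the subtypes.** By Section B.3, $a_k=K+o(K)$. Thus $b_0=o(K)$ and $J\to\infty$.

We claim that $J^2=o(K)$. For $d\ge3$ this follows from $J\le kP+1$ and $K\asymp k^d$. If $d=2$, then $(P,D)=(2,1)$ and the weights are $2,0,-2$. Counting monomials gives $A_{k,i}=a_{k-\lceil i/2\rceil}$. The inequality $A_{k,J-1}>K$ then forces $J=o(k)$, which proves the claim. It follows that, for large $K$,
$$b_2\ge(Kd-2b_0)/J\ge K/J,\qquad\text{so}\qquad b_2/J\to\infty.$$

For each $1\le i<J$, use $(b_i\bmod d)$ clusters with levels $(i,0,i'')$. Take $i''=2$ when $i=1$, and $i''=1$ otherwise. There are fewer than $dJ$ clusters.

Subtract their extras from the $b_i$. The remainders are nonnegative: this is clear for $i\ge3$, and levels $0,1,2$ lose only $O(J)$. They are divisible by $d$ for $i\ge1$ by construction. The remainder at level $0$ is divisible by $d$ because the total is.

Fill the remainders with singletons. The extras now total $Kd$, so exactly $K$ subtypes have been used. Level $i$ carries $K+b_i$ limiting functionals.

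**Step 4: Prove independence at each level.** Place the clusters and singletons at generic base points. At level $i$, derivatives occur at only $q\le b_0+dJ=o(K)$ of these points. By Lemma 1, for large $K$ and all $i<J$,
$$A_{k-(P+1)r,\,i}\ge K-\big(a_k-a_{k-(P+1)r}\big)=K-o(K)>q\binom{r+d}d.$$
So some nonzero $Q\in\mathcal A_{k-(P+1)r,i}$ has zero $r$-jet at any chosen $q-1$ of these points. It is nonzero at the remaining point, which is generic.

The products $Q\alpha^{Pr}f$ with $\deg f\le r$ lie in $\mathcal A_{k,i}$. They realize every $r$-jet at the remaining point and have zero $r$-jet at the others. Hence the $r$-jets at the $q$ points are independent.

The other functionals at level $i$ are evaluations at further generic points. Each raises the rank by one until the space is exhausted. Since $K+b_i\le A_{k,i}$, all the limiting functionals are independent. So the functionals (4) are independent for small $\epsilon$, and $k^*=k_0$. ∎

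## D Global Uniqueness

Let $k=k_0+2d(P+1)$, which suffices by Theorem 1(a). Let $\mathcal X$ be the Zariski closure of the image of $\Phi=\Phi_k$. The singular locus of $\mathcal X$ has smaller dimension. By the semialgebraic Sard theorem, so does the image of the points where $d\Phi$ has less than maximal rank.

For generic $\omega=(\theta,L)$, it follows that $\mathcal X$ is a manifold near $\Phi(\omega)$, and that $\Phi$ is a submersion to $\mathcal X$ at every preimage $\omega'=(\theta',L')$ of $\Phi(\omega)$. By (1), $B(I_k)=\mathbb R^{Kd}$ near each such preimage.

Suppose that $\theta_1'\notin\{\theta_1,\dots,\theta_K\}$. Near $\omega'$, the first trajectory equals $\Psi\circ\Phi$ for a local submersion $\Psi:\mathcal X\to\Theta$. So $\psi=\Psi\circ\Phi$ is also a submersion near $\omega$. Since $\dim\Theta=d$, there is a nonempty set $S$ of at most $d$ subtypes whose parameters alone make $\psi$ a submersion.

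As in (3), choose a nonzero $Q\in\mathcal P_{k_0}$ with $Q|_{\Gamma_s}=0$ and $B_s(Q)=0$ for all $s\notin S$. Now perturb only the parameters of the subtypes in $S$, and move $\omega'$ so that $\Phi(\omega')=\Phi(\omega)$. The point $\theta_1'=\psi(\omega)$ sweeps out an open set. We can therefore arrange that $Q$ does not vanish identically on its curve $\Gamma_1'$, while still $\theta_1'\notin\{\theta_s\}$.

By Lemma 1(3), the function
$$H(z)=\alpha^{2dP}\prod_{s\in S}|z-\theta_s|^2$$
is an invariant of degree at most $2d(P+1)$. It vanishes with its gradient at $\theta_s$ for $s\in S$, so $HQ\in I_k\cap\ker B$ at $\omega$.

The differentials of $\Phi$ at $\omega$ and $\omega'$ have the same image, namely the tangent space of $\mathcal X$. By (1), $HQ$ vanishes on $\Gamma_1'$. But $H$ is a nonzero constant on that curve, a contradiction.

Thus every $\theta_j'$ occurs among the $\theta_s$. Exchanging the roles of $\omega$ and $\omega'$ gives the reverse inclusion. ∎

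## E Proof of Theorem 2

**Part (a).** We first check the algorithm on exact moments. Let $U_l\in\mathbb R^K$ have entry $\delta^l/l!$ at the patient's subtype and zeros elsewhere. Taylor's formula gives $X_j=\sum_{l\le j}C_{j-l}U_l$. Since $\mathbb E[\delta\mid s]=0$,
$$S_{00}=C_0\Pi C_0^\top,\qquad S_{10}=C_1\Pi C_0^\top,\qquad S_{11}=C_1\Pi C_1^\top+C_0\Pi\,\mathrm{diag}(v)\,C_0^\top.$$

The matrix $C_0$ has full column rank. Hence $C_0\Pi^{1/2}=WO$ for an orthogonal $O$, and $S_{10}S_{00}^+S_{01}=C_1\Pi C_1^\top$. The matrix diagonalized in Step 1 is therefore $O\,\mathrm{diag}(v)\,O^\top$. Its eigenvalues are distinct, so it determines $O$ up to column order and signs. The identity $\mathbb EX_0=WO\sqrt\pi$ fixes the signs and the weights.

In Step 2, induction on $j$ gives $Z_j=C_jU_0+C_0U_j$ and $u_j=\mathbb EU_j$. Thus
$$\mathbb E[Z_jU_0^\top]=C_j\Pi+C_0\,\mathrm{diag}(u_j),$$
and the algorithm returns the true $C_j$ and $U_j$.

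Every eigenvalue gap used, and every quantity inverted, is bounded away from zero in terms of $\eta$. Up to relabeling, the output is therefore uniformly Lipschitz in the moments within a fixed distance of their true values. Beyond that distance, clipping bounds the error, with the convention that the output is zero if a step is undefined. The estimated moments have mean squared error $O(\sigma^4/N)$, which proves the bound.

A small neighborhood of a generic cohort satisfies the hypotheses for some $\eta$, so $k^*\le2$. On the other hand,
$$\sum_i(A_{1,i}-K)_+=n+1-K(P+1)<Kd,$$
so $k^*\ge k_0\ge2$.

**Part (b).** Put $w=\pi_1/(\pi_1+\pi_2)$, $\bar p=wp_1+(1-w)p_2$ and $q=\sqrt{w(1-w)}\,(p_2-p_1)$. Then
$$p_1=\bar p-\sqrt{\tfrac{1-w}w}\;q,\qquad p_2=\bar p+\sqrt{\tfrac w{1-w}}\;q.$$
Vary $w$ while holding $\bar p$, $q$, $\pi_1+\pi_2$ and all other subtypes fixed. This preserves the first two moments of the random trajectory $p_s$. Since $T_\delta$ is linear and independent of $s$, it also preserves the first two moments of $X$.

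The leading coefficient vector of $p_1$ moves at nonzero speed, because the first two columns of $C_0$ differ. No time shift can undo that change. Inequality (2) holds along this path with $3$ in place of $k^*$, and Le Cam's bound gives the claim. ∎
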